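\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\uh}{\mathrm{u}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\trans}{\intercal}

\title{The High-Precision Cost of Mixed-Precision Computation:\\ Universality of Iterative Refinement and Optimality of LAMP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-precision methods aim to reach high accuracy with few high-precision operations.
This article asks how few are possible when the algorithm may be redesigned and low-precision operations are free.
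We work in the standard rounding model, with low unit round-off $\uh$.
We prove that iterative refinement is universal: any program with error $o(\uh)$ and $h$ high-precision operations can be converted into a refinement scheme with error $\Oh(\uh^k)$ and $C_k h$ high-precision operations, where $C_k$ depends only on $k$.
The least possible $h$ equals, within a factor of two, the size of the smallest system of equations that determines the output to first order.
It grows by at most a constant factor from a function to its gradient.
It is $n^{\omega+o(1)}$ for matrix products, determinants, and spectra, against $\Oh(n^2)$ for linear systems.
For softmax attention, we show that no algorithm built from arithmetic and exponentials improves on the trade-off of look-ahead mixed precision (LAMP) by more than a constant, depending on the algorithm, times the scale of the logits.
Finally, error $o(\uh)$ for a generic transformer with $L$ layers, $M$ heads, and $n$ tokens requires $LMn(n-1)/2$ high-precision exponentials or logarithms.
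\end{abstract}

\section{Introduction}
Low-precision floating-point (FP) arithmetic is much cheaper than high-precision arithmetic, and algorithms that combine the two are now common in scientific computing \cite{highammary} and deep learning.
The classical success is the linear system: $\Oh(n^3)$ low-precision and $\Oh(n^2)$ high-precision operations yield a highly accurate solution \cite{baboulin,carson}.

Budzinskiy et al.\ \cite{lamp} pursue the same goal for transformer inference.
Their look-ahead mixed-precision (LAMP) method evaluates the inner function of a composition in low precision and recomputes the fewest components needed to keep the error amplification below a threshold.
In attention, this selects the logits with large softmax probabilities, and a later version recomputes their exponentials as well \cite{lampattn}.
The selection is optimal for their objective, but only among the ways of assigning precisions to one given formula.

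This leaves open how much high precision the \emph{function} needs, and the difference can be large.
Iterative refinement does not arise by assigning precisions to the steps of Gaussian elimination.
It computes residuals, which the original algorithm never forms.
Could a similar reformulation remove most of the high-precision work from attention, or from a matrix product?
Are there mechanisms for gaining accuracy that are fundamentally different from refinement?
In the standard rounding model, and asymptotically as $\uh\to0$, we answer both questions in the negative.

\subsection{Rounding errors and complexity}
Precision assignment for a fixed computation is studied in \cite{lamp,lampattn,elarar,yadrov}.
Refinement schemes have been designed one problem at a time, usually from Newton's method \cite{tisseur}.
A single eigenpair can be refined with $\Oh(n^2)$ high-precision operations \cite{dmw}, whereas the refinement of a full eigendecomposition in \cite{ogita} uses high-precision matrix products.
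These results do not say whether a different algorithm could do better.

Impossibility results in the standard model go back to Miller \cite{miller}, who showed that a strong form of stability forces cubic cost for matrix multiplication.
Demmel, Dumitriu, and Holtz \cite{ddh} ask which \emph{kinds} of accurate operations are needed to evaluate a polynomial.
Our question is \emph{how many} are needed.
For transformers, Saha et al.\ \cite{saha} prove a time bound $LMn^{2-o(1)}$ at width $\Omega(\log n)$ under the strong exponential time hypothesis.
They also prove a bound $LMn^{\omega-o(1)}$ for circuits with exponentials and logarithms at width $\Omega(n)$, provided that the matrix multiplication exponent $\omega$ exceeds two.
Both bounds count all operations, so they leave room for almost all of the work to be done in low precision.
We know of no earlier characterization of the high-precision cost alone.

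\subsection{Contributions and limitations}
Let $H_k(f)$ be the least number of high-precision operations with which $f$ can be evaluated with error $\Oh(\uh^k)$.
Precise definitions are in Section~\ref{sec:theory}.

\textbf{Refinement is universal:}
Our main result is that $H_k(f)\leq C_kH_2(f)$ for every $f$, and that iterative refinement attains this bound (Theorem~\ref{thm:main}).
Any error $o(\uh)$ is automatically $\Oh(\uh^2)$, so one number governs every accuracy beyond first order.
Theorem~\ref{thm:rigid} characterizes this number within a factor of two, without reference to rounding.

\textbf{Training:}
The backward pass is left to future work in \cite{lamp}.
We prove that $H_2(\nabla f)\leq CH_2(f)$ with an absolute constant $C$ (Theorem~\ref{thm:grad}).

\textbf{Matrix computations:}
Free low-precision arithmetic does not lower the exponent of products, inverses, determinants, factorizations, or spectra (Theorem~\ref{thm:matrix}).

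\textbf{A converse for LAMP:}
In attention, the best error amplification attainable with $h$ high-precision exponentials is governed by the $(h+1)$st largest non-maximal softmax probability.
LAMP attains this trade-off, up to the factors stated in Theorem~\ref{thm:attention}.
Removing the first-order error of a deep transformer takes one high-precision exponential or logarithm per pair of tokens in every head (Theorem~\ref{thm:deep}).
Neither result relies on a complexity hypothesis.

\textbf{Scope of the model:}
Rounding errors are arbitrary numbers of size at most $\uh$.
Error-free transformations \cite{ozaki} exploit the discreteness of FP numbers and lie outside this model.
We also keep the algorithm fixed as $\uh\to0$, which excludes approximations whose length grows with the target accuracy.
Our lower bounds identify these devices as the ways around them, and they do not predict constants for a particular format.

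\textbf{Regularity:}
The main text treats algorithms to which first-order error analysis applies.
Appendix~\ref{app:irregular} removes this assumption from the lower bounds for products, inverses, and determinants.
We do not know whether it can be removed from Theorem~\ref{thm:main}, or whether our constant $C_k=2^{\Oh(k^2)}$ can be made polynomial in $k$.

\section{High-precision cost of a function}
\label{sec:theory}
Let $f$ be a real analytic function with values in $\Real^m$, defined on a connected open set $U$.
A statement holds for \emph{generic} $x\in U$ if it holds outside the zero set of a nonzero analytic function, and hence almost everywhere.

\subsection{Mixed-precision programs}
A \emph{program} is a finite sequence of nodes, some of which are designated as outputs.
A node is an exact input $x_i$, a real constant, or one of the operations
\[
+,\quad -,\quad \times,\quad \div,\quad \sqrt{\ },\quad \exp,\quad \log
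\]
applied to earlier nodes.
Sign changes are exact and free.
Every operation $g_v$ is labeled \emph{low} or \emph{high}.
A low operation returns $g_v\cdot(1+\delta_v)$ with an arbitrary $|\delta_v|\leq\uh$ \cite{higham}.
A high operation is exact.\footnote{If high operations have unit round-off $\uh'$, our upper bounds on the error acquire a term $\Oh(\uh')$.}
To model library calls such as a low-precision eigensolver, we also allow \emph{subroutines}.
These are low nodes that return any analytic function of earlier nodes with an absolute error $|\delta_v|\leq\uh$.

A program is \emph{regular} at $x$ if, in the error-free run, all divisors are nonzero, all arguments of roots and logarithms are positive, and all subroutines are called inside their open domains.
If this holds throughout $U$, the exact node values $y_v(x)$ are analytic on $U$, and the output $F(x,\delta)$ is analytic near $\delta=0$.
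The program \emph{computes} $f$ if $F(x,0)=f(x)$.
Its worst-case error in the maximum norm is then $\kappa(x)\uh+\Oh(\uh^2)$, where
\[
\kappa(x)=\|\partial_\delta F(x,0)\|_{\infty,\infty}
\]
is its \emph{amplification}.
A program has \emph{order $k$} on $U$ if, for generic $x\in U$, it is regular and its worst-case error is $\Oh(\uh^k)$.
We let $H_k(f)$ be the least number of high operations in a program that has order $k$ on some nonempty open subset of $U$.

An \emph{algorithm} is a finite tree of programs that branches on exact comparisons.
An input is regular if its error-free run is regular and meets no tie in a comparison.
The regular inputs form an open set, whose connected components we call \emph{cells}.
On a cell, and for small $\delta$, the algorithm is a single regular program.
Lower bounds on $H_k$ therefore apply to every cell of an adaptive algorithm such as LAMP.

\subsection{Guesses, corrections, and rigid systems}
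Let $a_v(x)\in\Real^m$ be the derivative of the output with respect to an additive perturbation of node $v$, that is, the adjoint of backpropagation \cite{linnainmaa}.
Then $\partial F/\partial\delta_v$ equals $a_vy_v$ for a low operation and $a_v$ for a subroutine.
More generally, assign a number $t_v$ to each node, with $t_v=0$ at inputs and constants.
Superposition in the linearized program gives
\begin{equation}
\label{eq:chain}
t_{\mathrm{out}}=\sum_v a_vr_v,\qquad r_v=t_v-\sum_{v'}\frac{\partial g_v}{\partial y_{v'}}\,t_{v'},
\end{equation}
where $v'$ runs over the operands of $v$.
We call $r_v$ the \emph{defect} at $v$.

Call a low node a \emph{guess} if $a_v\equiv0$, and call a low operation a \emph{correction} if $y_v\equiv0$.

\begin{proposition}
\label{prop:dichotomy}
For a program regular on $U$, the following are equivalent:
(i) its worst-case error is $o(\uh)$ on a set of positive measure;
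(ii) it computes $f$, and every low node is a guess or a correction;
(iii) it has order $2$ on $U$.
\end{proposition}
\begin{proof}
Under (i), the analytic functions $F(x,0)-f(x)$ and $\partial_\delta F(x,0)$ vanish on a set of positive measure, and so on $U$.
A product $a_vy_v$ of analytic functions vanishes on $U$ only if one factor does, which gives (ii).
Under (ii), $\kappa\equiv0$, which gives (iii).
Clearly (iii) implies (i).
\end{proof}

An \emph{elementary system} $G(x,w)=0$ of size $s$ consists of $s$ equations $\alpha=g(\beta)$ or $\alpha=g(\beta,\gamma)$.
Here $g$ is one of the seven operations, and $\alpha,\beta,\gamma$ are signed unknowns, signed inputs, or constants.
The output $Z(x,w)$ of the system is a list of $m$ such symbols.
The system is \emph{rigid for $f$} if it has an analytic solution $w(x)$, at which its operations are regular, such that for generic $x$
\begin{equation}
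\label{eq:rigid}
Z(x,w(x))=f(x),\qquad \ker G_w(x,w(x))\subseteq\ker Z_w .
\end{equation}
Subscripts denote Jacobians.
The system may be overdetermined, underdetermined, or singular.
Let $R(f)$ be the least size of a system that is rigid for $f$ on some open subset of $U$.

\begin{theorem}
\label{thm:rigid}
$R(f)\leq H_2(f)\leq 2R(f)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:rigid}.
\end{proof}

The upper bound is one step of linear correction, as in \cite{langlois}.
The lower bound says that the high operations alone, read as equations, already determine the output to first order.

\subsection{Evaluation to arbitrary order}
A correction step cannot simply be repeated, because a rigid system may be singular.
We first replace the system by a nonsingular one that has free parameters.

A \emph{residual program} is a program without subroutines in variables $(x,p,w)$, with outputs $G$ and $Z$ and with $\dim G=\dim w$.
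It comes with a base point $(p(x),w(x))$ at which, for generic $x$, it is regular, $G=0$, $Z=f(x)$, and $G_w$ is invertible.
Its \emph{size} is the number of its operations plus $\dim p+\dim w$.
Solving $G=0$ for $w$ and substituting into $Z$ defines a function $\Phi(x,p)$ near the base point.
The residual program is \emph{$k$-flat} if, for generic $x$,
\begin{equation}
\label{eq:flat}
\Phi(x,p(x)+e)=f(x)+\Oh(\|e\|^k).
\end{equation}
Algorithm~\ref{alg:refine} is iterative refinement for such a program, with $p$ frozen at its low-precision value.

\begin{algorithm}[h]
\caption{Iterative refinement to order $k$}
\label{alg:refine}
\begin{algorithmic}
\STATE {\bfseries Input:} variable $x$, a $k$-flat residual program $(G,Z)$
\STATE {\bfseries Output:} $f(x)+\Oh(\uh^k)$
\STATE Compute $\hat p\approx p(x)$, $w_1\approx w(x)$, and $\hat J\approx G_w^{-1}$ in low precision.
\FOR{$j=1,\ldots,k-1$}
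\STATE Compute $\rho=G(x,\hat p,w_j)$ in high precision and $\Delta\approx\hat J\rho$ in low precision.
\STATE Compute $w_{j+1}=w_j-\Delta$ in high precision.
\ENDFOR
\STATE Compute $Z(x,\hat p,w_k)$ in high precision.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Universality of refinement]
\label{thm:main}
Let a program with $h$ high operations be regular on $U$ and evaluate $f$ with error $o(\uh)$.
For every $k\geq2$ there is a $k$-flat residual program for which Algorithm~\ref{alg:refine} has order $k$ on $U$ and uses at most $C_kh$ high operations, where $C_k=2^{\Oh(k^2)}$ depends only on $k$.
Its low-precision work is one run of the original program and a number of operations polynomial in $C_kh$.
In particular,
\[
H_2(f)\leq H_k(f)\leq C_kH_2(f).
\]
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

For example, the Rayleigh quotient $\Phi(A,p)=p^\trans Ap/p^\trans p$ is $2$-flat at an eigenvector of a symmetric matrix.
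For a simple eigenvalue, our construction adds $n-1$ of the equations $\nabla_p\Phi=0$ and recovers eigenpair refinement.
In general, the critical point of $\Phi$ can be non-isolated or have multiplicity exponential in $h$, so deflating it completely \cite{lvz} can be far too expensive.
We show that one suitably chosen deflation step always gains one order of flatness, for all outputs simultaneously.
This is why $C_k$ does not depend on the dimension or on the singularity.

\subsection{Gradients}
The Baur--Strassen theorem \cite{baur} bounds the cost of a gradient by a constant times the cost of the function.
The same holds when only high operations are counted.

\begin{theorem}
\label{thm:grad}
There is an absolute constant $C$ such that $H_2(\nabla f)\leq CH_2(f)$ for every scalar $f$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:grad}.
\end{proof}

Taking $f$ to be a loss as a function of the weights, any scheme that evaluates the loss beyond first order yields one for its gradient at a comparable high-precision cost.

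\section{Application to matrix computations}
Guesses and corrections do not contribute to the second derivative of the output.
This lets us apply Strassen's method of passing to quadratic terms \cite{strassen} to the high operations alone.
Call an operation \emph{nonlinear} if it is not an addition or a subtraction.

\begin{proposition}
\label{prop:hessian}
Let a program regular on $U$ have order $2$ and $h$ nonlinear high operations.
For each $x\in U$ there are vectors $c_i$ and linear forms $\ell_i,\ell_i'$ such that
\[
D^2f(x)[\xi,\xi]=\sum_{i=1}^h c_i\,\ell_i(\xi)\,\ell_i'(\xi).
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:matrix}.
\end{proof}

\begin{theorem}
\label{thm:matrix}
Consider real $n\times n$ matrices, on any open set where the problem in question is analytic.
\begin{enumerate}
\item[(a)] The matrix product satisfies $n^\omega/2\leq H_2\leq n^{\omega+o(1)}$.
\item[(b)] Each of the following satisfies $\Omega(n^\omega)\leq H_2\leq n^{\omega+o(1)}$: the inverse, the determinant, the LU, Cholesky, and QR factors, the list of singular values, and the list of eigenvalues of a symmetric matrix.
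\item[(c)] A linear system and a single simple eigenpair satisfy $H_2=\Oh(n^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:matrix}.
\end{proof}

Part (c) is classical and is included for contrast.
Part (b) shows that the cost of the high-precision matrix products in \cite{ogita} cannot be avoided, even if only eigenvalues are requested.
It also shows that a determinant can be refined with $\Oh(n^2)$ high operations only if $\omega=2$.

\section{Application to transformer inference}
LAMP ranks the exponentials of the usual softmax formula by their influence on the output.
Another algorithm may evaluate entirely different exponentials, as online softmax does.
We show that these influences nevertheless constrain every algorithm.

\subsection{Exponentials}
Let $\mathcal P$ be a reference program for $f$ without logarithms or subroutines.
Mark $N$ of its exponentials, with arguments $b_1,\ldots,b_N$.
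We call the marking \emph{independent} if no nontrivial rational combination of the $b_j$ equals a constant plus a rational combination of the arguments of unmarked exponentials.
Let $S(x)\in\Real^{m\times N}$ be the matrix of derivatives of the output of $\mathcal P$ with respect to additive perturbations of the $b_j$.
This is the look-ahead Jacobian of the entire remaining computation.

\begin{proposition}
\label{prop:intrinsic}
Let $\mathcal P$ and $\mathcal A$ be regular on $U$ and compute $f$, and let the marking of $\mathcal P$ be independent.
\begin{enumerate}
\item[(a)] If $\mathcal A$ has order $2$ and contains $h$ high exponentials and high logarithms in total, then $\{\lambda\in\Real^N:S\lambda\equiv0\}$ has codimension at most $h$.
\item[(b)] Suppose that $\mathcal A$ has no subroutines, and let $h$ count its high exponentials and all its logarithms.
There are a subspace $W\subseteq\Real^N$ of codimension at most $h$ and a constant $C$ such that
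\[
\|S(x)\lambda\|_\infty\leq C\|\lambda\|_\infty\,\kappa_{\mathcal A}(x),\qquad \lambda\in W,\quad x\in U.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix~\ref{app:intrinsic}.
The argument uses Ax's method from functional transcendence theory \cite{ax}.
\end{proof}

In (b), the high operations can protect at most $h$ directions of perturbation, and these do not depend on $x$.
The errors in the remaining directions reappear in the low-precision part of $\mathcal A$.

\subsection{Attention}
Consider a causal attention head with queries and keys $q_i,k_j\in\Real^d$ and one column of values $V\in\Real^n$:
\[
o_i=\sum_{j\leq i}z_{ij}V_j,\qquad z_{ij}=\frac{e^{b_{ij}}}{\sum_{l\leq i}e^{b_{il}}},\qquad b_{ij}=q_i^\trans k_j .
\]
Remove one largest probability from each row and sort the remaining ones as $\zeta_1\geq\zeta_2\geq\cdots$, with $\zeta_j=0$ for $j>n(n-1)/2$.
Let $B=\max_{j\leq i}|q_i|^\trans|k_j|$.

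\begin{theorem}[Optimality of LAMP]
\label{thm:attention}
\leavevmode
\begin{enumerate}
\item[(a)] Recomputing the row maxima and the logits of $\zeta_1,\ldots,\zeta_h$ takes $h$ high exponentials and $\Oh(d(h+n))$ high operations in total.
For almost every input, it achieves
\[
\kappa\leq C_{n,d}\,(1+B)\,\|V\|_\infty\,\zeta_{h+1}.
\]
\item[(b)] Consider any algorithm without subroutines that is regular and computes $o$ at almost every input.
There is a constant $c>0$ such that, for almost all queries and keys and all $0<\eta<1$, a standard Gaussian $V$ satisfies
\[
\kappa\geq c\,\eta\,\zeta_{h+1}
\]
with probability at least $1-\eta$.
Here $h$ counts the high exponentials and all logarithms evaluated on that input.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:attention}.
\end{proof}

To reach $\kappa\leq\tau$ on these inputs, an algorithm must therefore pay one high exponential or one logarithm for each non-maximal probability above $\tau/(c\eta)$.
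Such probabilities satisfy $1-z_{ij}\geq1/2$.
Up to a constant and the factor $|b_{ij}|$, this is the rule $2z_{ij}(1-z_{ij})|b_{ij}|>\tau$ of \cite{lamp}.

The comparison is sharpest for concentrated attention.
Scale the logits by $\beta\to\infty$, and let $\gamma$ be the $(h+1)$st smallest gap between a non-maximal logit and its row maximum.
Then $\zeta_{h+1}=\Theta(e^{-\beta\gamma})$.
LAMP has amplification $\Oh(\beta e^{-\beta\gamma})$, and no algorithm in (b) with the same budget has a better exponential rate.
The constant $c$ must depend on the algorithm: a low exponential of $2^rb$, followed by $r$ high square roots, gives $e^b$ with relative error about $2^{-r}\uh$.

\subsection{Deep transformers}
Let $X\in\Real^{n\times d}$ with $n,d\geq2$.
Let $\bar X$ be its rowwise RMS normalization, with a positive regularizer under the square root.
Each of $L$ layers applies
\[
X\leftarrow X+\sum_{g=1}^M\operatorname{softmax}\big(\bar XW^Q_g(\bar XW^K_g)^\trans\big)\bar XW^V_gW^O_g,
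\qquad
X\leftarrow X+\operatorname{SiLU}(\bar XW_1)W_2,
\]
with its own weights, causal softmax, and $\operatorname{SiLU}(t)=t/(1+e^{-t})$.
The output is the final $X$.

\begin{theorem}
\label{thm:deep}
For almost every choice of weights, every program that is regular on an open set of inputs $X$ and evaluates the transformer there with error $o(\uh)$ contains at least $LMn(n-1)/2$ high exponentials and high logarithms in total.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:deep}.
\end{proof}

The program may be tailored to the weights and may call arbitrary low-precision subroutines.
The bound is exactly the number of nontrivial exponentials in the usual shifted softmax, summed over all heads.
Sparse recomputation can thus make the constant in front of $\uh$ small, but no algorithm with fewer high operations can remove the first-order term.

\appendix
\section{Proofs}
Let $\M$ be the fraction field of the analytic functions on $U$.
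Given a program regular on $U$, let $\F\subseteq\M$ be the subfield generated over $\Real$ by its node values, including the inputs.
Every derivative of one of the seven operations is a rational function of its operands and result.

\subsection{Proof of Theorem~\ref{thm:rigid}}
\label{app:rigid}
\textbf{Lower bound.}
Take a program of order $2$, regular on $U$, with $h$ high operations.
Call nodes $v,v'$ equivalent if $y_v\equiv\pm y_{v'}$.
Call a class \emph{pinned} if its function is a constant or a signed input.
Introduce one unknown for each unpinned class that contains an output, a high operation, or an operand of a high operation.
Write each high operation as an equation, replacing its result and operands by the corresponding signed unknowns, signed inputs, or constants.
This is an elementary system of size $h$.
The node values solve it, with output $f$.

Fix $x$ and $\dot w\in\ker G_w$.
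If the class of $v$ has an unknown, let $t_v$ be the corresponding entry of $\dot w$, with the same sign as in the substitution.
Otherwise let $t_v=0$.
The defect vanishes at every high operation, because $G_w\dot w=0$.
A correction $v$ is pinned, so $t_v=0$, and its defect vanishes in each possible case:
\begin{itemize}
\item For a sum or difference, the operands are equivalent, and their values of $t$ cancel just as their values of $y$ do.
\item For a product or quotient, a factor or the numerator is identically zero.
That operand has $t=0$, and the derivative with respect to the other operand is zero.
\item For a logarithm, the operand is identically one and has $t=0$.
\end{itemize}
Roots and exponentials are positive and cannot be corrections.
By Proposition~\ref{prop:dichotomy}, all other low nodes have $a_v=0$.
Hence \eqref{eq:chain} gives $Z_w\dot w=t_{\mathrm{out}}=0$, and the system is rigid.

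In any rigid system of size $s$, the number of distinct output unknowns is $\operatorname{rank}Z_w\leq\operatorname{rank}G_w\leq s$, and each of them occurs in an equation.
The system above therefore has at most $3h$ unknowns.

\textbf{Upper bound.}
Take a rigid system of size $s$.
By \eqref{eq:rigid}, $Z_w=\Lambda G_w$ along the solution, for a matrix $\Lambda$ whose entries are rational in $x$ and $w(x)$.
For generic $x$, compute $\hat w=w(x)+\Oh(\uh)$ and $\hat\Lambda=\Lambda+\Oh(\uh)$ in low precision.
Evaluate the $s$ right-hand sides at $\hat w$ in high precision, and subtract them from the left-hand sides in low precision.
This gives $G(x,\hat w)=G_w(\hat w-w)+\Oh(\uh^2)$ with relative error at most $\uh$.
Its low-precision product with $\hat\Lambda$ is $Z_w(\hat w-w)+\Oh(\uh^2)$.
Subtracting this from $Z(x,\hat w)$ takes at most $s$ further high operations and yields $f(x)+\Oh(\uh^2)$. \qed

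\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
The following lemma combines two classical arguments: the fibers of a gradient map of constant rank are affine \cite{hartman}, and a matrix of maximal rank constrains the linear space that contains it \cite{flanders}.

\begin{lemma}
\label{lem:kernel}
Let $P$ be a vector of homogeneous real polynomials of degree $k\geq2$, and let $T(c,\xi)=\nabla^2(c^\trans P)(\xi)$.
If $(c,\xi)$ maximizes the rank of $T$, then $P$ vanishes on $\ker T(c,\xi)$.
\end{lemma}
\begin{proof}
Let $r$ be the maximal rank, $\varphi=c^\trans P$, and $K=\ker T(c,\xi)$.
The map $\nabla\varphi$ has constant rank $r$ near $\xi$.
Locally its image is therefore an $r$-dimensional manifold, and its fiber through $\xi$ is a manifold of codimension $r$.
At every point $\xi'$ of this fiber, the range of $\nabla^2\varphi(\xi')$ is the tangent space of the image at $\nabla\varphi(\xi)$, so it does not depend on $\xi'$.
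By symmetry of the Hessian, its kernel does not depend on $\xi'$ either.
The fiber thus has constant tangent space $K$ and coincides with $\xi+K$ near $\xi$.

Let $e\in K$ be a unit vector.
For small $t$, the matrix $T_t=T(c,\xi+te)$ has kernel $K$.
Take any $c'$ and put $T_t'=T(c',\xi+te)$.
By maximality, $T_t+\varepsilon T_t'$ has rank at most $r$ for all $\varepsilon$.
Its compression to the $(r+1)$-dimensional space $K^\perp\oplus\Real e$ therefore has determinant
\[
0=\varepsilon\,\det(T_t|_{K^\perp})\;e^\trans T_t'e+\Oh(\varepsilon^2).
\]
Hence $\frac{d^2}{dt^2}\,{c'}^{\trans}P(\xi+te)=e^\trans T_t'e=0$ for small $t$.
The coefficient of $t^k$ in ${c'}^{\trans}P(\xi+te)$ is ${c'}^{\trans}P(e)$, and it must vanish since $k\geq2$.
As $c'$ is arbitrary, $P(e)=0$.
\end{proof}

We construct $k$-flat residual programs by induction, keeping all node values at the base point in $\F$.
By implicit differentiation, the Taylor coefficients of $\Phi$ at the base point then lie in $\F$ too.
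Each step excludes the zeros of finitely many nonzero analytic functions.

\textbf{Step 1: The case $k=2$.}
Take the rigid system constructed in Appendix~\ref{app:rigid}.
Outputs that are pinned, or that repeat another output up to sign, cost nothing, so we may assume $m\leq h$.
Choose a maximal square submatrix of $G_w$ that is invertible over $\F$.
Keep the equations of its rows, keep the variables of its columns as unknowns $w$, and regard the other variables as parameters $p$.
The retained rows span the row space of the original Jacobian, so its kernel is unchanged.
By \eqref{eq:rigid}, $\Phi_p=0$ at the base point.
We obtain a $2$-flat residual program of size at most $5h$.

\textbf{Step 2: Derivatives are cheap.}
Let $z$ be a scalar node of a residual program, and let $\varphi(x,p)$ be its value on the solution of $G=0$.
For a constant vector $\xi$,
\begin{align}
D_\xi\varphi&=z_p\xi+z_w\dot w, &&\text{where } G_p\xi+G_w\dot w=0,\label{eq:forward}\\
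\nabla_{x,p}\,\varphi&=\nabla_{x,p}(z+\mu^\trans G), &&\text{where } \nabla_w(z+\mu^\trans G)=0.\label{eq:reverse}
\end{align}
Adjoin $\dot w$ or $\mu$ to the unknowns, together with the equations on the right.
The new Jacobian is block triangular, and each diagonal block is $G_w$ or $G_w^\trans$.
It is thus invertible, and the new base values lie in $\F$.
Forward differentiation evaluates the expressions in \eqref{eq:forward}, and reverse differentiation \cite{baur,linnainmaa} those in \eqref{eq:reverse}, with a bounded number of operations per node.
Either derivative therefore multiplies the size by at most an absolute constant.

\textbf{Step 3: From $k$ to $k+1$.}
Suppose that
\[
\Phi(x,p(x)+e)=f(x)+P_x(e)+\Oh(\|e\|^{k+1}),
\]
where $P_x$ is homogeneous of degree $k\geq2$.
The symmetric matrix $T(c,\xi)=\nabla^2(c^\trans P_x)(\xi)$ has entries in $\F[c,\xi]$.
Let $r$ be its rank over $\F(c,\xi)$.
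If $r=0$ then $P_x=0$ and there is nothing to do.
Otherwise, by symmetry, $T$ has an invertible principal submatrix $T_{II}$ with $|I|=r$.
Fix real vectors $c,\xi$ for which $\det T_{II}$ is nonzero in $\F$.
For generic $x$, this pair maximizes the rank as required in Lemma~\ref{lem:kernel}.
Define
\[
\Psi(x,p)=\nabla_p\,D_\xi^{k-2}\,(c^\trans\Phi)(x,p).
\]
All derivatives of $\Phi$ in $p$ of orders $1,\ldots,k-1$ vanish at the base point, so
\[
\Psi(x,p(x)+e)=(k-2)!\;T(c,\xi)\,e+\Oh(\|e\|^2).
\]
Applying Step 2 a total of $k-1$ times makes $\Psi$ available in a residual program.
Add the equations $\Psi_I=0$ and turn the parameters $p_I$ into unknowns.
The Schur complement of the previous Jacobian in the new one is $(k-2)!\,T_{II}$, so the new Jacobian is invertible.

The new function $\Phi$ is the restriction of the old one to the manifold $\Psi_I=0$, parametrized by the remaining entries of $p$.
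The rows indexed by $I$ span the row space of $T$, so the tangent space of this manifold at $p(x)$ is $\ker T(c,\xi)$.
On the manifold, $e=e_0+\Oh(\|e\|^2)$ with $e_0\in\ker T(c,\xi)$.
Lemma~\ref{lem:kernel} gives $P_x(e_0)=0$, and hence $P_x(e)=\Oh(\|e\|^{k+1})$.
The new residual program is $(k+1)$-flat.
Forming $c^\trans\Phi$ adds $\Oh(h)$ to the size, and the derivatives multiply it by $2^{\Oh(k)}$.
By induction, there is a $k$-flat residual program of size $s\leq2^{\Oh(k^2)}h$.

\textbf{Step 4: Refinement.}
The base values are obtained from the node values of the original program by solving the linear systems in \eqref{eq:forward} and \eqref{eq:reverse}.
Solve these systems and invert $G_w$ by Gaussian elimination, with fixed pivots that are nonzero in $\F$.
For generic $x$ this computation is regular.
Running it in low precision gives $\hat p$, $w_1$, and $\hat J$ with errors $\Oh(\uh)$.

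Let $w^*=w(x)+\Oh(\uh)$ solve $G(x,\hat p,w^*)=0$.
If $w_j-w^*=\Oh(\uh)$, the quantities in Algorithm~\ref{alg:refine} satisfy
\[
\rho=(G_w+\Oh(\uh))(w_j-w^*),\qquad \Delta=(G_w^{-1}+\Oh(\uh))\rho .
\]
Thus $\|w_{j+1}-w^*\|=\Oh(\uh)\|w_j-w^*\|$, and $w_k-w^*=\Oh(\uh^k)$.
By \eqref{eq:flat},
\[
Z(x,\hat p,w_k)=\Phi(x,\hat p)+\Oh(\uh^k)=f(x)+\Oh(\uh^k).
\]
The algorithm performs at most $ks$ high operations. \qed

\subsection{Proof of Theorem~\ref{thm:grad}}
\label{app:grad}
Let $h=H_2(f)$ and take the $2$-flat residual program from Step 1 above.
Since $\Phi_p(x,p(x))=0$, we have $\nabla f(x)=\nabla_x\Phi(x,p(x))$.
Differentiating the first identity gives $\Phi_{px}+\Phi_{pp}\,p'(x)=0$.
Transposing it,
\[
\Phi_{xp}=-p'(x)^\trans\Phi_{pp},\qquad\text{so}\qquad\ker\Phi_{pp}\subseteq\ker\Phi_{xp}.
\]
By \eqref{eq:reverse}, a residual program of size $\Oh(h)$ provides both $\nabla_p\Phi$ and $\nabla_x\Phi$.
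Turn $p$ into unknowns, add the equations $\nabla_p\Phi=0$, and take $\nabla_x\Phi$ as the output.
Introducing one unknown per operation makes this an elementary system of size $\Oh(h)$.
An element of the kernel of its Jacobian is determined by its component $\dot p$, which satisfies $\Phi_{pp}\dot p=0$.
The corresponding variation of the output is $\Phi_{xp}\dot p=0$.
The system is therefore rigid for $\nabla f$, and Theorem~\ref{thm:rigid} applies. \qed

\subsection{Proofs of Proposition~\ref{prop:hessian} and Theorem~\ref{thm:matrix}}
\label{app:matrix}
\textbf{Proposition~\ref{prop:hessian}.}
Apply \eqref{eq:chain} with $t_v=D^2y_v(x)[\xi,\xi]$, and let a dot denote the first derivative along $\xi$.
The defect is zero for sums and differences.
For $y_v=\beta\gamma$, $y_v=\beta/\gamma$, and $y_v=g(\beta)$, it equals
\begin{equation}
\label{eq:defects}
2\dot\beta\dot\gamma,\qquad -2\dot y_v\dot\gamma/\gamma,\qquad g''(\beta)\dot\beta^2,
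\end{equation}
respectively.
Each of these is a product of two linear forms in $\xi$, and each vanishes if $v$ is a correction.
Guesses have $a_v=0$.
Only the nonlinear high operations remain in \eqref{eq:chain}. \qed

\medskip
\textbf{Lower bounds in Theorem~\ref{thm:matrix}.}
We use the fact that the tensor of $n\times n$ matrix multiplication has rank and border rank at least $n^\omega$ \cite[Chapter~15]{bcs}.
The second derivative of the matrix product in the direction $(X,Y)$ is $2XY$.
The bilinear part of each $\ell_i\ell_i'$ is a sum of two products of a form in $X$ and a form in $Y$.
Hence $n^\omega\leq2h$.

For the inverse, write $A^{-1}=P\Sigma N$ with $P,N$ invertible and $\Sigma$ a diagonal sign matrix.
If the inputs are symmetric, choose $N=P^\trans$.
The second derivative in the direction $E$ is
\[
2A^{-1}EA^{-1}EA^{-1}=2P\Sigma\,(E'\Sigma E')\,\Sigma N,\qquad E'=NEP.
\]
Use blocks of size $\lfloor n/3\rfloor$.
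Let $E'$ be symmetric, with $X$ in block $(1,2)$, $Y$ in block $(2,3)$, their transposes opposite, and zeros elsewhere.
Block $(1,3)$ of $E'\Sigma E'$ is then $X\Sigma_{22}Y$, so $\lfloor n/3\rfloor^\omega\leq2h$.

One further high operation turns the determinant into $\log|\det A|$ on a smaller open set.
The gradient of this function is $A^{-\trans}$.
For symmetric inputs its off-diagonal entries are doubled, which does not affect the preceding rank bound.
Theorem~\ref{thm:grad} gives $H_2(\det)=\Omega(n^\omega)$, for both general and symmetric inputs.
Each remaining problem in (b) yields $\pm\det A$ after $\Oh(n)$ further high multiplications, with a locally constant sign.
Since $\omega\geq2$, the same bound follows.

\textbf{Upper bounds.}
The product can be computed directly.
For (b), use the systems $AX=I$; $LU=A$; $R^\trans R=A$; $QR=A$ with $Q^\trans Q=I$; and $AX=X\Lambda$ with $X^\trans X=I$.
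With the usual triangular or diagonal forms, their Jacobians are injective at generic $A$, so they are rigid.
Each takes $\Oh(1)$ matrix products to evaluate.
The determinant comes from the LU factors, and the singular values from the eigenvalues of $A^\trans A$.
For (c), use $Aw=b$, and $Aw=\lambda w$ with $w^\trans w=1$.
In all cases Theorem~\ref{thm:rigid} applies. \qed

\subsection{Proof of Proposition~\ref{prop:intrinsic}}
\label{app:intrinsic}
A \emph{derivation} is an $\Real$-linear map $\partial:\M\to\M$ that obeys the product rule.
It need not obey the chain rule for the exponential, and we measure the failure by
\[
\chi_b(\partial)=e^{-b}\,\partial(e^b)-\partial b
\]
for analytic $b$.
This expression is $\M$-linear in $\partial$ and $\Rat$-linear in $b$.
It vanishes when $b$ is constant, and when $\partial$ is a partial derivative $D_i=\partial/\partial x_i$.
The next lemma is the core of Ax's argument \cite{ax}; we include its short proof.

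\begin{lemma}
\label{lem:ax}
Let $b_1,\ldots,b_r$ be analytic on $U$ and $\Rat$-linearly independent modulo constants.
For every $\lambda\in\Real^r$ there is a derivation with $\partial x_i=0$ for all $i$ and $\chi_{b_j}(\partial)=\lambda_j$ for all $j$.
\end{lemma}
\begin{proof}
It suffices to show that the functionals $\chi_{b_j}$ are linearly independent over $\M$.
Then some $\partial$ takes the prescribed values, and we replace it by $\partial-\sum_i(\partial x_i)D_i$.

Suppose that $\sum_j\alpha_j\chi_{b_j}=0$ is a relation with the fewest nonzero coefficients, one of which is $1$.
Using $D_ie^b=e^bD_ib$, one checks that $\chi_b([D_i,\partial])=D_i\chi_b(\partial)$.
Apply $D_i$ to the relation evaluated at $\partial$, and subtract the relation evaluated at $[D_i,\partial]$.
This gives the shorter relation $\sum_j(D_i\alpha_j)\chi_{b_j}=0$.
Hence all $\alpha_j$ are real constants.

Write $\alpha_j=\sum_ln_{jl}c_l$ with integers $n_{jl}$ and $\Rat$-linearly independent reals $c_l$.
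Put $E_l=\exp(\sum_jn_{jl}b_j)$ and $\psi=\sum_j\alpha_jb_j$.
The relation says that $\sum_lc_l\,dE_l/E_l=d\psi$ in the module of differentials of $\M$ over $\Real$.
By \cite[Proposition~4]{rosenlicht}, such an identity in a field extension of characteristic zero, with $\Rat$-linearly independent $c_l$ in the base field, forces every $E_l$ to be algebraic over the base field.
Each $E_l$ is therefore constant.
By independence of the $b_j$, all $n_{jl}$ vanish, a contradiction.
\end{proof}

Define the \emph{exponent} $b_v$ of an exponential node to be its argument, and that of a logarithm node to be its result.
Let $\mathcal E$ be the $\Rat$-span, modulo constants, of the exponents of both programs.
By Lemma~\ref{lem:ax}, every $\Rat$-linear map $\phi:\mathcal E\to\Real$ has the form $\phi(b)=\chi_b(\partial)$ for a derivation that annihilates the inputs.

Apply \eqref{eq:chain} over $\M$ with $t_v=\partial y_v$.
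The defect is zero at arithmetic operations and square roots.
It is $y_v\phi(b_v)$ at an exponential and $-\phi(b_v)$ at a logarithm.

Consider the real vector space of those $\phi$ that vanish on the unmarked exponents of $\mathcal P$.
By independence, $\phi\mapsto\lambda=(\phi(b_j))_{j\leq N}$ maps it onto $\Real^N$.
Require in addition that $\phi$ vanish on the $h$ counted exponents of $\mathcal A$.
The image $W$ of this smaller space has codimension at most $h$.
Computing $\partial f$ from both programs gives
\[
S\lambda=\partial f=\sum_v a_vr_v,
\]
where $v$ runs over the uncounted exponentials, uncounted logarithms, and subroutines of $\mathcal A$.

In case (a), each such node is a guess, or a logarithm with exponent zero.
Hence $S\lambda\equiv0$ for $\lambda\in W$.
In case (b), only low exponentials remain, so $S\lambda=\sum_v\phi(b_v)\,a_vy_v$.
Both sides are analytic, so this holds at every $x\in U$.
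Choosing $\phi$ to depend linearly on $\lambda\in W$ gives $|\phi(b_v)|\leq C\|\lambda\|_\infty$, and the bound follows from the definition of $\kappa$. \qed

\subsection{Proof of Theorem~\ref{thm:attention}}
\label{app:attention}
\textbf{(a)}
Use a low-precision pass to locate the row maxima $b_i^*$ and the $h$ selected positions.
For almost every input there are no ties, so the choice is correct for small $\uh$.
Put $E_{ij}=\exp(b_{ij}-b_i^*)$, which is exactly one at a row maximum.
Compute the $b_i^*$ and the selected $E_{ij}$ in high precision.
Compute the sums $\sum'_jE_{ij}V_j$ and $\sum'_jE_{ij}$ over the remaining positions in low precision, and finish the evaluation of $o_i$ in high precision.

To first order, the errors of these two sums are at most $C(1+B)\,\uh\sum'_jE_{ij}$ times $\|V\|_\infty$ and $1$, respectively, where $C$ depends on $n$ and $d$.
Division by the full row sum turns $\sum'_jE_{ij}$ into $\sum'_jz_{ij}\leq n\zeta_{h+1}$.
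Since $|o_i|\leq\|V\|_\infty$, the bound follows.

\textbf{(b)}
The set of regular inputs is definable in the real exponential field.
Such sets have finitely many connected components \cite{wilkie}; let $\nu$ be the number of cells.
Use the defining formula of attention as the reference program and mark all its exponentials.
The polynomials $b_{ij}$ are linearly independent modulo constants, and
\[
(S\lambda)_i=\sum_{j\leq i}z_{ij}(\lambda_{ij}-\bar\lambda_i)V_j,\qquad \bar\lambda_i=\sum_{j\leq i}z_{ij}\lambda_{ij}.
\]
Fix the queries and keys.
Fix also a cell, with its count $h$ and with the subspace $W$ and constant $C$ from Proposition~\ref{prop:intrinsic}(b).
We may assume $h<n(n-1)/2$.
Since $W$ has codimension at most $h$, it contains a vector $\lambda$ with $\|\lambda\|_\infty=1$ that is supported on the positions of $\zeta_1,\ldots,\zeta_{h+1}$.
This choice does not depend on $V$.

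Let $|\lambda_{ij}|=1$, and let $j^*$ be the position removed from row $i$, so that $\lambda_{ij^*}=0$.
At least one of $|\lambda_{ij}-\bar\lambda_i|$ and $|\lambda_{ij^*}-\bar\lambda_i|$ is at least $1/2$, and $z_{ij^*}\geq z_{ij}\geq\zeta_{h+1}$.
Hence $(S\lambda)_i$ is a centered Gaussian variable with standard deviation at least $\zeta_{h+1}/2$.
Outside an event of probability at most $\eta/\nu$, it satisfies $|(S\lambda)_i|\geq\eta\zeta_{h+1}/(2\nu)$.
If the input also lies in this cell, then $\kappa\geq\eta\zeta_{h+1}/(2\nu C)$.
For almost all queries and keys, almost every $V$ gives an input in some cell.
A union bound over the cells completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:deep}}
\label{app:deep}
Use the defining formulas as the reference program and mark the exponentials of all attention logits $b_{gij}$, $j\leq i$.
Here $g$ runs over all $LM$ heads.
All node values are analytic in the input and the weights on the whole space.
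Write $\sigma_i$ and $V_i$ for the first two entries of the $i$th normalized input token.
The vector $(\sigma,V)$ ranges over an open subset of $\Real^{2n}$.

\textbf{Independence of the marking.}
Fix a rational combination of all exponents with a nonzero coefficient on a logit of head $g$.
Set all weights to zero, except that $W^Q_g(W^K_g)^\trans=e_1e_1^\trans$.
The combination becomes a nontrivial combination of the monomials $\sigma_i\sigma_j$, $j\leq i$, and is not constant.
By analyticity, it is nonconstant for almost all weights.
There are countably many combinations, so the marking is independent for almost all weights.

\textbf{Independence of the sensitivities.}
We claim that, for almost all weights, the columns $S_{gij}$ with $j<i$ are linearly independent over $\Real$ as functions of $X$.
Independence is witnessed by a nonzero determinant of point evaluations, which is analytic in the weights.
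It therefore suffices to find one suitable choice of weights.

Set the feedforward weights to zero, $W^Q_g(W^K_g)^\trans=\alpha_ge_1e_1^\trans$ with distinct $\alpha_g>0$, and $W^V_gW^O_g=\varepsilon e_2e_2^\trans$.
As $\varepsilon\to0$, the column $S_{gij}/\varepsilon$ tends to a function supported on the second coordinate of token $i$, where it equals $z^g_{ij}(V_j-o^g_i)$.
Here $z^g$ and $o^g$ are the probabilities and outputs of attention with logits $\alpha_g\sigma_i\sigma_j$ and values $V$.
It suffices to prove that these limits are independent.

Suppose that $\sum_g\sum_{j<i}\lambda_{gj}z^g_{ij}(V_j-o^g_i)\equiv0$ for some $i$.
By analyticity, this holds for all real $\sigma$ and $V$.
Fix $j<i$, take $V=e_j$ and $\sigma_i=1$, and let $\sigma_l\to-\infty$ for $l\notin\{i,j\}$.
We obtain
\[
\sum_g\frac{\lambda_{gj}}{4\cosh^2\big(\alpha_g(\sigma_j-1)/2\big)}=0\qquad\text{for all }\sigma_j .
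\]
The terms decay at distinct exponential rates as $\sigma_j\to\infty$, so all $\lambda_{gj}$ vanish.
This proves the claim.

Both independence properties persist on every open set of inputs, again by analyticity.
The space $\{\lambda:S\lambda\equiv0\}$ thus has codimension at least $LMn(n-1)/2$, and Proposition~\ref{prop:intrinsic}(a) applies. \qed

\section{Irregular algorithms: Lower bounds}
\label{app:irregular}
Some algorithms divide by the norm of a residual, or branch on its sign, although the residual vanishes in the error-free run.
Refinement based on GMRES \cite{carson} is an example.
Such algorithms are not regular, but the matrix lower bounds still hold.

\begin{proposition}
Consider a finite algorithm that uses only $+,-,\times,\div,\sqrt{\ }$ and comparisons, and that may use $\uh$ as an exact constant.
Suppose that, for every input in an open set, all runs are defined for small $\uh$ and the worst-case error is $o(\uh)$.
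If the algorithm evaluates the product, inverse, or determinant of $n\times n$ matrices, then some run performs $\Omega(n^\omega)$ high operations.
\end{proposition}
\begin{proof}
Write $\delta=\uh\theta$, and let $(x,\theta)$ range over a small ball with $\|\theta\|_\infty<1$.
Call a function \emph{tame} if it is a rational power of $\uh$ times a function analytic in $(x,\theta,\uh^{1/q})$ near $\uh=0$, for some integer $q\geq1$.
If a tame function is not identically zero, we can shrink the ball and the range of $\uh$ so that its leading coefficient in $\uh$ is bounded away from zero and its sign is constant.
Its reciprocal and the square root of its absolute value are then tame, and its logarithmic derivatives in $x$ are bounded.
By induction along the tree, after finitely many such restrictions all runs follow one path and all node values are tame.
Replace the identically zero nodes by the constant zero, and let $h$ be the number of high operations on the path.

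For fixed $(\theta,\uh)$, absorb each factor $1+\uh\theta_v$ into its operation.
This gives a regular program in $x$, whose values and adjoints we denote by $y_v$ and $a_v$.
By assumption, the expansion of $F-f$ contains only powers of $\uh$ greater than one.
For a low node,
\[
\frac{\partial F}{\partial\theta_v}=\frac{\uh\,a_vy_v}{1+\uh\theta_v},
\]
so $a_vy_v$ and its derivatives in $x$ tend to zero with $\uh$.
Each nonlinear node is, up to a constant, a monomial $\prod_{v'}|y_{v'}|^{e_{v'}}$ in its operands.
Its defect \eqref{eq:defects} is therefore $y_v$ times a quadratic form in the bounded quantities $\dot y_{v'}/y_{v'}$.
Consequently the low nodes contribute $o(1)$ to $D_x^2F$ in \eqref{eq:chain}.
Since $D_x^2F\to D^2f$, the second derivative of $f$ is a limit of sums of $h$ terms as in Proposition~\ref{prop:hessian}.
The arguments of Appendix~\ref{app:matrix} for the product and inverse now apply with border rank in place of rank.

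For the determinant, restrict to $\det A\neq0$ and append a reverse sweep with seed $1/F$.
The extended program computes $\nabla\log|F|$, which converges to $A^{-\trans}$ together with its derivatives.
Linear nodes contribute only linear operations to the sweep.
A monomial node $v$ contributes the product $m_v=(a_v/F)\,y_v$ of its accumulated adjoint and its value, and at most two quotients $m_v/y_{v'}$.
The sensitivities of the extended output to relative perturbations of $y_v$, of $m_v$, and of such a quotient are
\[
\nabla m_v,\qquad m_v\,\frac{\nabla y_v}{y_v},\qquad e_{v'}m_v\,\frac{\nabla y_{v'}}{y_{v'}},
\]
respectively.
If $v$ is low, all three tend to zero.
Nonlinear nodes of the sweep that vanish identically have zero defect \eqref{eq:defects}, and the monomial argument applies to the others after a further restriction of the ball.
Hence at most $4h+1$ nodes contribute more than $o(1)$ to the second derivative of the extended output.
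The bound for the inverse gives $\lfloor n/3\rfloor^\omega\leq2(4h+1)$.
\end{proof}

\end{document}
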